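\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{A Simpler Route to the Approximate Capacity of the Dirty Paper
Channel with Binomial or Uniform Phase Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a complex Gaussian channel in which a real Gaussian interference,
known only to the transmitter, is rotated by iid phases known only to the
receiver. Rini and Shamai gave its capacity to within $3$ bits for two
equiprobable phases $\pm\Delta$ with $\pi/4\le\Delta\le\pi/2$, and to within
$5.5$ bits for a uniform phase. We prove both approximations with different
bounds, which involve no optimization and leave smaller gaps. For two phases,
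a single Costa codeword comes within $1.67$ bits of capacity, for every
$\Delta$. For a uniform phase, treating the interference as noise comes within
$5.2$ bits. The earlier converse for the uniform phase contains an invalid
step. We replace it by an elementary counting argument, which gives the gap
but not the additive constant of the earlier outer bound.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{base} station that learns what its neighbours are about to
send can shape its own signal against their interference. Gel'fand and Pinsker
\cite{GP} found the capacity of a channel whose state is known in advance to
the encoder, and Costa \cite{Costa} showed that additive Gaussian interference
of this kind costs no rate. On a wireless link, however, the interference
arrives with a phase that the transmitter cannot usually track. The capacity
formula of Cover and Chiang \cite{CC} covers this situation, but it is a
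maximization over an auxiliary Random Variable (RV) and is hard to evaluate.

Computable outer bounds were obtained by Khisti, Erez, Lapidoth and Wornell
\cite{KELW} for an interference that is one of two sequences, and by Grover and
Sahai \cite{GS} for a fixed unknown phase. For iid phases, Rini and Shamai
\cite[Th.~IV.5, Th.~V.4]{RS14} approximate capacity to within $3$ bits when the
phase is circular binomial with $\pi/4\le\Delta\le\pi/2$, and to within $5.5$
bits when it is circular uniform. The shortest later argument known to us is
\cite[Th.~III.1]{RS18}, for the real channel with fading $\pm1$. Like the
binomial proof in \cite{RS14}, it superposes two codewords, optimizes their
powers and compares the bounds in three regimes.

Here we prove both approximations, with gaps of $1.67$ and $5.2$ bits. In the
binomial case we need no superposition, no power allocation, no division into
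regimes and no restriction on $\Delta$: each bound is one formula with a proof
of a few lines. In the uniform case an ordinary Gaussian codebook replaces the
two-stage scheme of \cite{RS14}. The uniform converse is the one part that is
longer than its counterpart in \cite{RS14}. That counterpart is not valid
(Rem.~\ref{rem:flaw}), and we know of no other proof.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:related} recalls
earlier work. Sections~\ref{sec:bin} and~\ref{sec:unif} treat the two phase
distributions, and Section~\ref{sec:concl} concludes. The entropy inequality
behind the uniform converse is proved in the Appendix.

\section{Dirty Paper Channel with Phase Fading}
\label{sec:model}

The Dirty Paper Channel with Phase Fading (DPC-PF) has output
\begin{equation}
Y_j=X_j+e^{i\theta_j}S_j+Z_j,\qquad j=1,\dots,N.
\end{equation}
The interference $S_j\sim\mathcal N(0,Q)$ is real. The noise is
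$Z_j\sim\mathcal{CN}(0,1)$, so each of its two parts has variance $1/2$. The
sequences $S^N,\theta^N,Z^N$ are iid, and independent of one another and of
the uniform message $W$. The input $X^N$ is a function of $(W,S^N)$ with
$\E|X_j|^2\le P$, and the decoder observes $(Y^N,\theta^N)$. We take $P,Q>0$,
write $C$ for the capacity, and take $\log$ to base $2$. The phase is either
\begin{itemize}
\item \emph{circular binomial:} $\theta_j=\pm\Delta$ with equal probability,
for some $\Delta\in[0,\pi/2]$; or
\item \emph{circular uniform:} $\theta_j$ is uniform on $[0,2\pi)$.
\end{itemize}
As in \cite[Def.~2]{RS18}, capacity is determined to within $g$ bits when
explicit inner and outer bounds differ by at most $g$. This is the sense in
which we prove the two gap theorems of \cite{RS14}.\footnote{The particular
expressions printed in \cite{RS14} can be slightly further apart than stated
there. With the best power splits and $P\to\infty$, their difference tends to
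$3+\frac14\log3$ in the binomial case with $Q\sin^2\Delta=1$, and to
$4.5+\log2.4>5.7$ in the uniform case with $Q=P/4$.}

\section{Related Results}
\label{sec:related}

The only coding theorem we use is the following.

\begin{thm}[\textbf{Achievability with Binning} \cite{GP,Costa,CC}]
\label{th:GP}
Let $(U,X,S)$ be jointly Gaussian and independent of $(\theta,Z)$, with
$S\sim\mathcal N(0,Q)$ and $\E|X|^2\le P$. Then
$C\ge I(U;Y|\theta)-I(U;S)$.
\end{thm}

Several other ideas are borrowed, although everything we need from them is
proved below. The binomial converse compares two outputs of one input, as in
\cite{KELW,GS}. It pairs opposite phase sequences and lowers the interference
power, as in \cite{RS14,RS18}. The rate of one codeword pre-coded against one
fading value appears, for the real channel, in \cite[Sec.~IV]{RS15}. Our
observation is that this codeword suffices by itself.

The uniform converse is reduced to one letter by the telescoping sum familiar
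from the converse of \cite{GP}. It then counts the inputs that could have
produced the output, as in the aligned image sets of Davoodi and Jafar
\cite{DJ}. That count alone leaves a doubly logarithmic gap. We remove it by
counting triples, in the manner of the work of Marstrand \cite{Mar} and of
Kolasa and Wolff \cite{KW} on tangent circles. The maps
$(x,s)\mapsto x+e^{i\theta}s$ are, up to linear changes of coordinates, a
restricted family of projections of the kind studied in \cite{FO}.

\section{Circular Binomial Phase Fading}
\label{sec:bin}

We start with the converse. The outputs produced by two opposite phase
sequences differ by a noisy copy of the interference, whatever the input is.

\begin{thm}[\textbf{Outer Bound}]
\label{th:outB}
For circular binomial fading and every $\Delta\in[0,\pi/2]$,
\begin{equation}
C\le R^{\rm OUT\text{-}B}=\log(1+P)
-\frac14\log\bigl(1+\sin^2\!\Delta\,\min\{P,4Q\}\bigr)+\log\frac94 .
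\end{equation}
\end{thm}

\begin{IEEEproof}
Let $Q'=\min\{Q,P/4\}$ and write $S^N=S'^N+S''^N$, a sum of independent iid
Gaussian sequences of variances $Q'$ and $Q-Q'$. Put $G=(\theta^N,S''^N)$ and
$V=(X^N,S^N)$. By Fano's inequality, an achievable rate $R$ satisfies
\begin{equation}
N(R-\epsilon_N)\le I(W;Y^N|G)=I(V;Y^N|G)-I(V;Y^N|W,G),
\label{eq:fanoB}
\end{equation}
with $\epsilon_N\to0$. The power of $Y_j-e^{i\theta_j}S''_j$ is at most
$1+(\sqrt P+\sqrt{Q'})^2\le\frac94(1+P)$. Hence the first term on the right
is at most $N\log\bigl(\frac94(1+P)\bigr)$.

For the second term, let $\tilde Y_j=X_j+e^{-i\theta_j}S_j+\tilde Z_j$, where
$\tilde Z^N$ is a fresh copy of the noise. The phases $-\theta^N$ have the same
law as $\theta^N$, and $Y^N,\tilde Y^N$ are independent given $(V,W,G)$.
Therefore
\begin{align*}
2I(V;Y^N|W,G)&=I(V;Y^N|W,G)+I(V;\tilde Y^N|W,G)\\
&\ge I(V;Y^N,\tilde Y^N|W,G)\\
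&\ge I(S^N;Y^N-\tilde Y^N|W,G)=\frac N2\log(1+4Q'\sin^2\!\Delta).
\end{align*}
The last equality holds because
$Y_j-\tilde Y_j=2i\sin(\theta_j)S_j+Z_j-\tilde Z_j$. Substituting in
\eqref{eq:fanoB} gives the bound.
\end{IEEEproof}

For the inner bound, the transmitter codes as if the phase were always
$+\Delta$. When this guess is wrong, the receiver's own estimate of the
interference limits the loss, so no second codeword is needed.

\begin{thm}[\textbf{Single Codeword Inner Bound}]
\label{th:inB}
For circular binomial fading and every $\Delta\in[0,\pi/2]$,
\begin{equation}
C\ge R^{\rm IN\text{-}B}=\log(1+P)
-\frac14\log\Bigl(1+\sin^2\!\Delta\,\frac{8PQ}{1+P+2Q}\Bigr).
\end{equation}
\end{thm}

\begin{IEEEproof}
Take $X\sim\mathcal{CN}(0,P)$ independent of $S$, and
$U=X+\lambda e^{i\Delta}S$ with $\lambda=P/(1+P)$. Th.~\ref{th:GP} gives the
rate $h(U|S)-h(U|Y,\theta)=\log(\pi eP)-h(U-\lambda Y|Y,\theta)$. Now
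\[
U-\lambda Y=K+\lambda(e^{i\Delta}-e^{i\theta})S,
\]
where $K=X-\lambda(X+Z)\sim\mathcal{CN}(0,\lambda)$ is independent of
$(X+Z,S,\theta)$, and hence of $(Y,S,\theta)$.

If $\theta=\Delta$, the conditional entropy is $\log(\pi e\lambda)$. If
$\theta=-\Delta$, then $S$ given $Y$ is Gaussian with variance
$\sigma^2=Q(1+P)/(1+P+2Q)$. The term $2i\lambda\sin(\Delta)S$ raises the
variance of the imaginary part from $\lambda/2$ to
$\lambda/2+4\lambda^2\sigma^2\sin^2\Delta$, so the conditional entropy is
$\log(\pi e\lambda)+\frac12\log(1+8\lambda\sigma^2\sin^2\Delta)$. Averaging
over the two phases gives the bound.
\end{IEEEproof}

\begin{thm}[\textbf{Finite Gap for Binomial Fading}]
For circular binomial fading, all $P,Q>0$ and all $\Delta\in[0,\pi/2]$,
Th.~\ref{th:outB} and Th.~\ref{th:inB} determine $C$ to within $1.67$ bits.
\end{thm}

\begin{IEEEproof}
Since $8PQ/(1+P+2Q)\le4\min\{P,4Q\}$, the gap is at most
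$\frac14\log4+\log\frac94<1.67$.
\end{IEEEproof}

\begin{rem}
Th.~\ref{th:outB} implies the outer bound \cite[Lem.~IV.2]{RS14}. For
$\Delta\ge\pi/4$ and $q=Q\sin^2\Delta$, it gives
$C\le\log(1+P)-\frac14\log\max\{1,\min\{q,1+P\}\}+1.42$. Each branch of that
lemma is at least this expression with $1.75$ in place of $1.42$.
\end{rem}

\section{Circular Uniform Phase Fading}
\label{sec:unif}

With a uniform phase, no input can hide more than a constant number of bits of
the interference from the receiver.

\begin{lem}[\textbf{Entropy Inequality}]
\label{lem:ent}
Let $(X,S)\in\mathbb C\times\mathbb R$ have finite second moments, and let $S$
have a density with finite $h(S)$. Let $\theta$ be uniform and
$Z\sim\mathcal{CN}(0,1)$, with $(X,S)$, $\theta$ and $Z$ independent. Then
\[
h(X+e^{i\theta}S+Z\,|\,\theta)\ge h(S)-3.6 .
\]
\end{lem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{thm}[\textbf{Outer Bound}]
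\label{th:outU}
For circular uniform fading,
\begin{equation}
C\le R^{\rm OUT\text{-}U}=\min\Bigl\{\log(1+P),\
\frac12\log\frac{(1+P)(1+P+2Q)}{2Q}+5.15\Bigr\}.
\label{eq:outU}
\end{equation}
\end{thm}

\begin{IEEEproof}
The first bound follows by giving $S^N$ to the receiver. For the second, Fano's
inequality gives
\[
N(R-\epsilon_N)\le h(Y^N|\theta^N)-h(Y^N|W,\theta^N).
\]
As $\theta_j$ is uniform and independent of $(X_j,S_j)$, the real and imaginary
parts of $e^{-i\theta_j}Y_j$ have powers at most $(1+P+2Q)/2$ and $(1+P)/2$.
Hence
\[
h(Y^N|\theta^N)\le N\log(\pi e)+\frac N2\log\bigl((1+P)(1+P+2Q)\bigr).
\]
Next, let $\Phi_j=h(Y^j,S_{j+1}^N|W,\theta^N)$ and
$T_j=(W,Y^{j-1},S_{j+1}^N,(\theta_k)_{k\ne j})$. The chain rule gives
\[
\Phi_j-\Phi_{j-1}=h(Y_j|T_j,\theta_j)-h(S_j|T_j)\ge-3.6 .
\]
Here $(\theta_j,Z_j)$ is independent of $(T_j,X_j,S_j)$, and
Lem.~\ref{lem:ent} is applied conditionally on $T_j$. All terms are finite:
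for $k>j$, the entropy $h(Y^j,S_k^N|W,\theta^N)$ is bounded above through
second moments and below by $h(Z^j)+h(S_k^N)$. Summing over $j$,
\[
h(Y^N|W,\theta^N)=\Phi_N\ge\Phi_0-3.6N=\frac N2\log(2\pi eQ)-3.6N .
\]
The bound follows because $3.6+\frac12\log(\pi e)<5.15$.
\end{IEEEproof}

\begin{rem}
\label{rem:flaw}
The proof of \cite[Th.~V.1]{RS14} conditions on the input phases
$\psi^N=\angle X^N$ and then bounds $h(Y^N|W,\theta^N,\psi^N)$ below by
$\frac N2\log(1+Q)-O(N)$. This treats $S^N$ as independent of $\psi^N$. If
$X_j=\sqrt P\,e^{i\arctan S_j}$, however, $\psi^N$ determines both $X^N$ and
$S^N$, and that entropy equals $N\log(\pi e)$ for every $Q$.
Th.~\ref{th:outU} restores the constant gap. It does not recover the additive
constant $3/2$ of \cite[Th.~V.1]{RS14}, which we neither prove nor disprove.
\end{rem}

The matching inner bound makes no use of the transmitter's knowledge of $S^N$.

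\begin{thm}[\textbf{Interference as Noise Inner Bound}]
\label{th:inU}
For circular uniform fading,
\begin{equation}
C\ge R^{\rm IN\text{-}U}=\frac12\log\frac{(1+P)(1+P+2Q)}{1+2Q}.
\end{equation}
\end{thm}

\begin{IEEEproof}
In Th.~\ref{th:GP} take $U=X\sim\mathcal{CN}(0,P)$, independent of $S$. The
two parts of $e^{-i\theta}Y$ are independent real Gaussian channels, with input
power $P/2$ and noise variances $Q+1/2$ and $1/2$.
\end{IEEEproof}

\begin{thm}[\textbf{Finite Gap for Uniform Fading}]
For circular uniform fading and all $P,Q>0$, Th.~\ref{th:outU} and
Th.~\ref{th:inU} determine $C$ to within $5.2$ bits.
\end{thm}

\begin{IEEEproof}
The two terms in \eqref{eq:outU} exceed $R^{\rm IN\text{-}U}$ by at most
$\frac12\log(1+2Q)$ and $5.15+\frac12\log(1+\frac1{2Q})$. The former is below
$5.2$ for $Q\le50$, and the latter for $Q\ge50$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}

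For real Gaussian interference and iid phases known at the receiver, two
textbook schemes approach the capacity of the DPC-PF. Costa's code is within
$1.67$ bits for every circular binomial phase, and treating the interference as
noise is within $5.2$ bits for the circular uniform phase. The best constant in
Lem.~\ref{lem:ent} remains open; improving it would narrow the second gap.

\appendix

\subsection{A Lemma on Three Arcs}

For $v=(x,s)\in\mathbb C\times\mathbb R$, let $y_\phi(v)=x+e^{i\phi}s$. For an
arc $I$ of phases, write $v\sim_I v'$ if $|y_\phi(v)-y_\phi(v')|\le2$ for some
$\phi\in I$. Divide the circle into $n\ge6$ equal arcs. Call three of them
\emph{separated} if they are distinct and no two are adjacent.

\begin{lem}[\textbf{Three Arcs}]
\label{lem:arcs}
Fix separated arcs $I_1,I_2,I_3$ and points $v_k=(x_k,s_k)$, $k=1,2,3$. The
$s$-coordinates of the points $v$ with $v\sim_{I_k}v_k$ for all three $k$ are
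covered by four intervals of length $\frac23n^2$.
\end{lem}

\begin{IEEEproof}
The numbers $s_1,s_2,s_3$ cut the line into at most four closed intervals. Let
$(x,s)$ and $(x',s')$ be two such points, with $s,s'$ in the same interval. It
suffices to show that $|s-s'|\le\frac23n^2$. Put
\[
g(\phi)=\Re\{e^{-i\phi}(x-x')\}+s-s'.
\]
Fix $k$ and let $t=s_k-s$ and $t'=s_k-s'$, so that $tt'\ge0$. There are
$\alpha,\beta\in I_k$ with $|x-x_k-te^{i\alpha}|\le2$ and
$|x'-x_k-t'e^{i\beta}|\le2$. Hence $g(\phi)$ is within $4$ of
\[
t'\bigl(1-\cos(\phi-\beta)\bigr)-t\bigl(1-\cos(\phi-\alpha)\bigr).
\]
The values of this function at $\alpha$ and $\beta$ have product at most zero,
so it vanishes at some $\phi_k\in I_k$. Thus $|g(\phi_k)|\le4$.

The quadratic $p(z)=\frac12(x-x')+(s-s')z+\frac12\overline{(x-x')}z^2$
satisfies $p(e^{i\phi})=e^{i\phi}g(\phi)$. The points $z_k=e^{i\phi_k}$ are at
least $2\sin(\pi/n)\ge6/n$ apart. Reading off the coefficient of $z$ in
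Lagrange's formula, with $\{k,l,m\}=\{1,2,3\}$, gives
\[
|s-s'|=\Bigl|\sum_{k=1}^3\frac{p(z_k)(z_l+z_m)}{(z_k-z_l)(z_k-z_m)}\Bigr|
\le3\cdot4\cdot2\cdot\frac{n^2}{36}=\frac23n^2 .
\]
\end{IEEEproof}

\subsection{Proof of Lem.~\ref{lem:ent}}

\noindent\emph{Reduction to bounded noise.}
Let $D$ be uniform on the unit disc and independent of $(X,S,\theta)$. We show
that, for every $(X,S)$ as in the lemma,
\begin{equation}
h(X+e^{i\theta}S+D\,|\,\theta)\ge h(S)-3.9 .
\label{eq:disc}
\end{equation}
To see that this suffices, take an independent $A>0$ such that $A^2$ has
density $ue^{-u}$. Then $AD$ has density
$\int_{|z|^2}^\infty(\pi u)^{-1}ue^{-u}\,du=e^{-|z|^2}/\pi$, so we may take
$Z=AD$. Condition on $A$ and apply \eqref{eq:disc} to $(X/A,S/A)$. Since the
output has two real dimensions and $S$ has one,
\[
h(X+e^{i\theta}S+Z\,|\,\theta)\ge h(S)+\E\log A-3.9 .
\]
Finally $\E\log A=(1-\gamma)/(2\ln2)>0.3$, where $\gamma$ is Euler's constant.

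\medskip
\noindent\emph{A weighted list size.}
From now on $V=(X,S)$ and $Y=y_\theta(V)+D$. Let $f$ be the density of $S$, let
$w=f^{1/3}$, and define the measure $\mu(dv)=P_{X|S=s}(dx)\,ds$ on
$\{f(s)>0\}$. The law of $V$ is $w(s)^3\mu(dv)$, and the $s$-marginal of $\mu$
is at most Lebesgue measure. We count the points compatible with the output by
\begin{equation}
F=\frac1{w(S)}\int\ind\{|Y-y_\theta(v')|\le1\}\,w(s')\,\mu(dv').
\label{eq:F}
\end{equation}
Given $\theta=\phi$, the pair $(V,Y)$ has density
$\pi^{-1}f(s)\ind\{|y-y_\phi(v)|\le1\}$ with respect to $\mu(dv)\,dy$. Let
$p_\phi$ be the density of $Y$. Integrating first over $v$ cancels the integral
in \eqref{eq:F} and leaves only $p_\phi(y)$, so
$\E\bigl[\pi p_\theta(Y)/(f(S)F)\bigr]\le1$. Two applications of Jensen's
inequality give
\[
h(Y|\theta)\ge h(S)+\log\pi-\E\log F\ge h(S)+\log\pi-2\log\E\sqrt F .
\]
As $\log(6.8^2/\pi)<3.9$, it remains to prove that $\E\sqrt F\le6.8$.

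\medskip
\noindent\emph{Counting pairs.}
Fix $V=v$, the noise $D$ and a point $v'$, and let $t=s'-s$. The event in
\eqref{eq:F} says that $te^{i\theta}$ lies in a given unit disc. For $|t|\ge2$
its probability is at most $\frac1\pi\arcsin\frac1{|t|}\le\frac1{3|t|}$. Set
$\kappa(t)=1/(3|t|)$ for $|t|\ge2$, and $\kappa(t)=1$ otherwise. The part of
\eqref{eq:F} with $s'-S$ in a set $J$ then has mean at most
\[
\iint_{s'-s\in J}w(s)^2w(s')\,\kappa(s'-s)\,ds\,ds'\le\int_J\kappa(t)\,dt,
\]
because $w(s)^2w(s')\le\frac23f(s)+\frac13f(s')$. Split
$F=F_0+\sum_{\ell\ge12}F_\ell$, where $F_0$ is the part with $|s'-S|<64^{12}$
and $F_\ell$ is the part with $64^\ell\le|s'-S|<64^{\ell+1}$. Then
\begin{equation}
\E F_0\le4+\tfrac23\ln2^{71}<37,\qquad \E F_\ell\le\tfrac23\ln64<3 .
\label{eq:pairs}
\end{equation}

\medskip
\noindent\emph{Counting triples.}
The bounds in \eqref{eq:pairs} are not summable, but each $F_\ell$ turns out to
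be small outside a few short arcs. Fix $\ell\ge12$, let $n=2^\ell$ and $r=n^6$,
and divide the circle into $n$ equal arcs. For an arc $I$, the bound by
$\kappa$ gives
\[
m_I(v):=\E\bigl[F_\ell\ind\{\theta\in I\}\,\big|\,V=v\bigr]
\le\frac1{3r\,w(s)}\int\ind\{v\sim_Iv',\ |s'-s|<64r\}\,w(s')\,\mu(dv').
\]
Multiply this inequality over three separated arcs, with integration variables
$v_1,v_2,v_3$, and integrate against $w(s)^3\mu(dv)$. The factors $w(s)$
cancel. For fixed $v_1,v_2,v_3$, the admissible $v$ have $\mu$-measure at most
$\frac83n^2$ by Lem.~\ref{lem:arcs}, and there are none unless
$s_1,s_2,s_3$ are within $128r$ of one another. Using
$w(s_1)w(s_2)w(s_3)\le\frac13\sum_kf(s_k)$, we obtain
\begin{equation}
\E\bigl[m_{I_1}(V)\,m_{I_2}(V)\,m_{I_3}(V)\bigr]
\le\frac{\frac83n^2\,(256r)^2}{27r^3}<\frac{19^3}{n^4}.
\label{eq:triples}
\end{equation}
Call \emph{heavy} for $v$ the six arcs with the largest $m_I(v)$, breaking ties
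in a fixed order. Let $\rho_\ell(v)$ be the sum of $m_I(v)$ over the other
arcs. Any sum of the $m_I(v)$ that omits at most six arcs is at least
$\rho_\ell(v)$. When a separated triple is chosen one arc at a time, at most
six arcs are excluded at each choice. Hence
\[
\rho_\ell(v)^3\le\sum_{(I_1,I_2,I_3)\text{ separated}}
m_{I_1}(v)\,m_{I_2}(v)\,m_{I_3}(v).
\]
There are at most $n^3$ ordered triples, so \eqref{eq:triples} and Jensen's
inequality give
\begin{equation}
\E\rho_\ell(V)\le19\cdot2^{-\ell/3}.
\label{eq:light}
\end{equation}

\medskip
\noindent\emph{Summing over the scales.}
Let $B_\ell$ be the event that $\theta$ lies in an arc that is heavy for $V$ at
scale $\ell$. Since $\theta$ is independent of $V$, this event has probability
$6\cdot2^{-\ell}$. By \eqref{eq:pairs} and the Cauchy--Schwarz inequality,
$\E\sqrt{F_\ell\ind_{B_\ell}}\le\sqrt{18\cdot2^{-\ell}}$. Moreover
$\E[F_\ell\ind_{B_\ell^c}]=\E\rho_\ell(V)$, and by \eqref{eq:light} these means
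sum to less than $6$ over $\ell\ge12$. As the square root is subadditive and
concave,
\[
\E\sqrt F\le\Bigl(\E F_0+\sum_{\ell\ge12}\E\rho_\ell(V)\Bigr)^{1/2}
+\sum_{\ell\ge12}\sqrt{18\cdot2^{-\ell}}<\sqrt{43}+0.23<6.8 .
\]
This proves \eqref{eq:disc}, and with it Lem.~\ref{lem:ent}.
\hfill$\blacksquare$

\end{document}
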